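\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,hypertexnames=false]{hyperref}

\newcommand{\hulc}{\textsc{HulC}}
\newcommand{\phulc}{\textsc{Pairwise HulC}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\est}{\widehat{\theta}}
\newcommand{\CR}{\widehat{\mathrm{CR}}}
\newcommand{\MB}{\mathrm{Med\mbox{-}Bias}}
\DeclareMathOperator{\Hull}{Hull}
\DeclareMathOperator{\Ball}{Ball}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcounter{remctr}
\numberwithin{remctr}{section}
\newenvironment{rem}{\par\smallskip\refstepcounter{remctr}\textbf{Remark \theremctr}\ }{\hfill$\diamond$\par\smallskip}

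\title{\bf The Pairwise HulC: Confidence Regions in Any Dimension\\ from the Univariate Number of Batches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We extend the \hulc{} of Kuchibhotla, Balakrishnan and Wasserman to parameters of any dimension, with no increase in the number of batches. Their main theorem rests on the fact that the range of $B$ independent real estimators with median bias at most $\Delta$ misses the target with probability at most $(1/2-\Delta)^B+(1/2+\Delta)^B$. Its existing versions in $\R^d$ need a number of batches that grows like $d$ or $\log d$. We prove that, for $B\ge3$, the univariate bound holds unchanged for a union of sets spanned by pairs of estimates, in an arbitrary parameter space. The estimators need not be identically distributed. The resulting method, the \phulc{}, gives confidence regions in a Hilbert space from the median bias of linear functionals, and simultaneous bands from pointwise median bias alone. No bounded translation equivariant region has a better guarantee. With an arbitrarily small loss, the bound also holds in every separable metric space when the target is an approximate Fr\'echet median of the estimator. Finally, we show that for symmetric or asymptotically centered Gaussian estimators in a Hilbert space, the smallest ball containing the estimates is already a confidence region. In the absence of bias, six batches give $95\%$ coverage in each of these settings.
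\end{abstract}

\section{Introduction}\label{sec:intro}
Turning a point estimator into a confidence region is a basic task of statistics, and it becomes harder when the parameter is a long vector, a curve, or a point of a metric space. The usual route is to approximate the distribution of a norm of the estimation error, by a Gaussian law with estimated covariance or by resampling. Such approximations are justified by joint limit theorems, which become more demanding as the dimension grows. Methods that need only the estimator and a simple qualitative property of it are therefore attractive.

For a real parameter $\theta_0$, the \hulc{} of \citet{KBW} is such a method. It splits the data into $B$ batches, computes an estimate on each, and reports their range. If every estimate falls weakly on either side of $\theta_0$ with probability at least $1/2-\Delta$, then the range misses $\theta_0$ with probability at most
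\begin{equation}\label{eq:P}
P(B;\Delta):=\left(\frac12-\Delta\right)^B+\left(\frac12+\Delta\right)^B .
\end{equation}
Their main result (Theorem~1 there) turns this into a finite sample $1-\alpha$ interval. Their Theorem~2 shows that ignoring a small median bias affects the coverage only to second order. \citet{PK} obtain shorter intervals for a real parameter by using more batches and inner order statistics.

The multivariate theory is less satisfactory. For $\theta_0\in\R^d$, Lemma~3 of \citet{KBW} treats two regions. The convex hull of the estimates needs about $2d$ batches when every linear functional is median unbiased, by the formula of \citet{Wendel}. For identically distributed estimators with median bias at most $\Delta$ in every direction, \citet[Theorem~14]{HLO} show that $3d/(1/2-\Delta)$ batches give it coverage $1-2^{-d}$. The rectangular hull needs only coordinatewise control of the median bias, and has miscoverage at most $d\,P(B;\Delta)$. \citet{JK} refine its analysis through an orthant median bias and give lower bounds on the number of batches. For these two regions the dependence on $d$ is unavoidable. The convex hull of $d$ or fewer absolutely continuous estimates almost never covers, and the rectangular hull covers with probability $(1-2^{1-B})^d$ when the coordinates are independent, continuous and median unbiased. More batches mean less accurate estimates, and neither guarantee survives in infinite dimensions.

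In this paper, we show that a change of region removes the dimension altogether. The range of $B$ numbers is the union of the segments joining pairs of them. We replace the segment by any set that depends symmetrically on two points, and define median bias relative to that set. The bound~\eqref{eq:P} then remains true for every $B\ge3$, and so do the finite sample guarantee and the second-order accuracy of the \hulc{}. In a Hilbert space, for example, one may use the balls that have two of the estimates as ends of a diameter. With $d=1000$, $\Delta=0$ and $\alpha=0.05$, the guarantees above call for over $2000$ batches for the convex hull and $16$ for the rectangular hull. Under either set of assumptions, our regions need $6$.

The basis of the result is an inequality for cliques in multipartite graphs of bounded degree. For identically distributed estimators it is the limiting form of a theorem of \citet{GLS}, which was extended to sparser graphs by \citet{Chase}; see also \citet{CD}. We prove a version with a different distribution and a different bias for each batch. From that literature we borrow the plan of treating triangles first, by the counting identity of \citet{Goodman}, and then bounding the larger cliques at each vertex.

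Several of the geometric ingredients have also appeared before. Balls and lenses spanned by two observations define the depth functions of \citet{EHX} and \citet{LM}. Projecting one part of the data on a direction chosen by another underlies the dimension-agnostic methods of \citet{KR} and \citet{TK}, which work with U-statistics and empirical risks. That a Fr\'echet median lies near any cluster holding more than half of the mass is the principle behind the robust estimators of \citet{Minsker} and \citet{HS}.

The article proceeds as follows. Section~\ref{sec:method} describes the \phulc{} and its coverage. Section~\ref{sec:spaces} specializes it to Hilbert and metric spaces and shows that the number of batches is optimal. Section~\ref{sec:applications} treats mean estimation and confidence bands. Section~\ref{sec:symmetry} shows that the smallest enclosing ball suffices under symmetry, and Section~\ref{sec:conclusions} discusses limitations and open questions. Proofs are collected in the supplement, whose sections and equations carry the prefixes ``S.'' and ``E.''.

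\section{The Pairwise HulC: Confidence Regions from Pairs of Estimates}\label{sec:method}
This section contains three results, none of which requires any structure on the parameter space.
\begin{enumerate}
\item Lemma~\ref{lem:fixed} bounds the miscoverage for a fixed number of batches. Most of the work is here.
\item Theorem~\ref{thm:coverage} gives finite sample coverage $1-\alpha$ when a bound on the median bias is known.
\item Theorem~\ref{thm:second} shows that neglecting a small median bias has a second-order effect.
\end{enumerate}

\subsection{Pairwise HulC for general parameters}
Recall that a real estimator $\est$ has median bias
\[
\MB_{\theta_0}(\est):=\left(\frac12-\min\left\{\PP(\est\ge\theta_0),\,\PP(\est\le\theta_0)\right\}\right)_+ .
\]
Now let $\Theta$ be any measurable space. A \emph{span} $I$ assigns to each pair $x,y\in\Theta$ a subset $I(x,y)=I(y,x)$ of $\Theta$, in such a way that $\{(x,y):\theta\in I(x,y)\}$ is measurable for every $\theta$. The associated hull and median bias are
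\begin{equation}\label{eq:definitions}
\Hull_I(x_1,\ldots,x_B):=\bigcup_{i<j}I(x_i,x_j),\qquad
\MB^I_{\theta_0}(\est):=\left(\frac12-\inf_{x\in\Theta}\PP\left(\theta_0\in I(x,\est)\right)\right)_+ .
\end{equation}
If $\Theta=\R$ and $I(x,y)$ is the closed segment between $x$ and $y$, these are the range and the usual median bias. The following result is proved in Section~\ref{app:fixed}.

\begin{lem}\label{lem:fixed}
Let $I$ be a span and let $B\ge3$. If $\est_1,\ldots,\est_B$ are independent and $\MB^I_{\theta_0}(\est_j)\le\Delta_j\le1/2$ for every $j$, then
\begin{equation}\label{eq:fixed}
\PP\left(\theta_0\notin\Hull_I(\est_1,\ldots,\est_B)\right)\le\prod_{j=1}^B\left(\frac12-\Delta_j\right)+\prod_{j=1}^B\left(\frac12+\Delta_j\right).
\end{equation}
In particular, the miscoverage is at most $P(B;\Delta)$ if every median bias is at most $\Delta$.
\end{lem}

Say that $x$ and $y$ are \emph{on the same side} if $\theta_0\notin I(x,y)$. On the line there are just two sides, and they account for the two terms of~\eqref{eq:fixed}. In general the relation is not transitive, and there is a continuum of ways for all the estimates to be pairwise on the same side. The lemma says that two sides are nevertheless the worst case.

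\begin{rem}
The restriction $B\ge3$ is necessary. Let $I(x,y)$ be the disc in $\R^2$ with diameter $[x,y]$, and let $\est_1,\est_2$ be uniform on the vertices of a regular pentagon centered at $\theta_0$. The median bias is $0.1$ and the miscoverage is $0.6$, whereas $P(2;0.1)=0.52$.
\end{rem}

\begin{rem}
Conditioning on $\est_1$ gives the elementary bound $(1/2+\Delta)^{B-1}$. It equals $P(B;\Delta)$ at $\Delta=0$, and in general it costs at most one extra batch. However, it is strictly larger for $0<\Delta<1/2$, and its excess over $P(B;0)$ is linear in $\Delta$. It therefore yields neither of the two theorems below.
\end{rem}

Fix $\alpha\in(0,1/4)$ and $\Delta\in[0,1/2)$. We choose the number of batches exactly as \citet{KBW} do. Let $B_{\alpha,\Delta}$ be the least $B\ge1$ with $P(B;\Delta)\le\alpha$. Since $P(B;\Delta)\ge2^{1-B}$, it is at least $4$. Independently of the data, draw $B^*\in\{B_{\alpha,\Delta}-1,B_{\alpha,\Delta}\}$ with the probabilities that make
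\begin{equation}\label{eq:Bstar}
\E[P(B^*;\Delta)]=\alpha .
\end{equation}

\begin{algorithm}[h]
\caption{Confidence Region with Known $\Delta$ (\phulc)}\label{alg:main}
\DontPrintSemicolon
\KwIn{data $X_1,\ldots,X_n$, numbers $\alpha$ and $\Delta$, a span $I$, and a $\Theta$-valued estimation procedure $\mathcal A$.}
Draw $B^*$ as in~\eqref{eq:Bstar}.\;
Without looking at the data, choose disjoint batches $S_1,\ldots,S_{B^*}\subseteq\{1,\ldots,n\}$.\;
Set $\est_j=\mathcal A(\{X_i:i\in S_j\})$ for each $j$.\;
\Return $\CR_{\alpha,\Delta}:=\Hull_I(\est_1,\ldots,\est_{B^*})$.
\end{algorithm}

Our main theorem is proved in Section~\ref{app:coverage}.

\begin{thm}\label{thm:coverage}
Let $I$ be any span on any parameter space, and let $X_1,\ldots,X_n$ be independent. Suppose that $\MB^I_{\theta_0}(\est_j)\le\Delta$ for every batch that Algorithm~\ref{alg:main} may form. Then, for every $\alpha\in(0,1/4)$,
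\[
\PP\left(\theta_0\in\CR_{\alpha,\Delta}\right)\ge1-\alpha .
\]
\end{thm}

With segments on the real line, this is the coverage guarantee in Theorem~1 of \citet{KBW}.

\subsection{Pairwise HulC when the asymptotic median bias is zero}
In most applications the median bias is unknown but vanishes as the batches grow, and one runs the algorithm with $\Delta=0$. The next result, also proved in Section~\ref{app:coverage}, bounds the resulting error.

\begin{thm}\label{thm:second}
Let $X_1,\ldots,X_n$ be independent, and suppose that $\MB^I_{\theta_0}(\est_j)\le\widetilde\Delta$ for every batch that Algorithm~\ref{alg:main} may form when run with $\Delta=0$. Then, for every $\alpha\in(0,1/4)$,
\[
\PP\left(\theta_0\notin\CR_{\alpha,0}\right)\le\alpha\cosh\left(2B_{\alpha,0}\widetilde\Delta\right),\qquad B_{\alpha,0}=\lceil\log_2(2/\alpha)\rceil .
\]
\end{thm}

For small $\widetilde\Delta$, the relative excess is thus at most about $2B_{\alpha,0}^2\widetilde\Delta^2$, as in the univariate case.

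\section{Pairwise HulC in Hilbert and metric spaces}\label{sec:spaces}
A span is useful if it produces small sets and its median bias can be controlled by familiar quantities. In this section all spaces are separable, and Hilbert spaces are real. We use
\begin{align*}
T(x,y)&:=\{\theta:\langle x-\theta,y-\theta\rangle\le0\},\\
K_\varphi(x,y)&:=\{\theta:\langle x-\theta,y-\theta\rangle\le\|x-\theta\|\,\|y-\theta\|\cos\varphi\},&&0<\varphi<\pi/2,\\
J_t(x,y)&:=\{\theta:\min\{\dist(\theta,x),\dist(\theta,y)\}\le t\dist(x,y)\},&&t\ge1 .
\end{align*}
The first two are defined in a Hilbert space, and reduce to the segment on the line. The set $T(x,y)$ is the ball with diameter $[x,y]$, and $K_\varphi(x,y)$ consists of the points from which $x$ and $y$ subtend an angle of at least $\varphi$. The third is defined in any metric space.

Let $D$ be the largest distance between two of the estimates. Every point of the hull is within distance $D$, $D/\sin\varphi$ or $tD$ of an estimate, for $T$, $K_\varphi$ and $J_t$ respectively. All three regions therefore shrink at the rate of the estimator, which need not be known. The hull for $T$ can also be enclosed in a simple convex set. If all the estimates lie within $R$ of a point $c$, then the parallelogram law gives
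\begin{equation}\label{eq:sqrt2}
\Hull_T(\est_1,\ldots,\est_B)\subseteq\{\theta:\|\theta-c\|\le\sqrt2R\}.
\end{equation}

\subsection{Bounds on the median bias}
In a metric space, define the \emph{Fr\'echet median bias} of $\est$ for $\theta_0$ as the least $\delta\ge0$ such that
\begin{equation}\label{eq:frechet}
\E\left[\dist(\est,\theta_0)-\dist(\est,x)\right]\le2\delta\dist(x,\theta_0)\quad\mbox{for all }x\in\Theta .
\end{equation}
The integrand is bounded, so no moment is needed. We have $\delta=0$ exactly when $\theta_0$ is a Fr\'echet (geometric) median of the law of $\est$. On $\R$, the left side is concave in $x$, and its one-sided derivatives at $\theta_0$ show that $\delta=\MB_{\theta_0}(\est)$. The following result is proved in Section~\ref{app:spaces}.

\begin{thm}\label{thm:spaces}
Let $\est$ be an estimator of $\theta_0\in\Theta$, with Fr\'echet median bias $\delta$.
\begin{enumerate}[label=(\alph*)]
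\item In a Hilbert space,
$\MB^T_{\theta_0}(\est)=\sup_u\MB_{\langle u,\theta_0\rangle}(\langle u,\est\rangle)$.
\item If $\dist(x,y)=\sup_{f\in\mathcal F}|f(x)-f(y)|$ for a family $\mathcal F$ of real functions, then
\[
\MB^{J_1}_{\theta_0}(\est)\le\sup_{f\in\mathcal F}\MB_{f(\theta_0)}(f(\est)).
\]
\item In any metric space, $\MB^{J_t}_{\theta_0}(\est)\le\delta+(1/2+\delta)/t$.
\item In a Hilbert space, $\MB^{K_\varphi}_{\theta_0}(\est)\le(1+2\delta)/(1+\cos\varphi)-1/2$.
\end{enumerate}
\end{thm}

Part~(a) involves the median bias in all directions, which is the quantity used for the convex hull. Under that assumption, $\Hull_T$ has miscoverage at most $P(B;\Delta)$ in every dimension. Part~(b), applied to the coordinates of $\R^d$, involves exactly the assumption used for the rectangular hull. It replaces the bound $d\,P(B;\Delta)$ by $P(B;\Delta)$.

Parts~(c) and~(d) make no assumption on individual directions or coordinates. Suppose that $\theta_0$ is a Fr\'echet median of each of six independent estimators. Since $P(6;1/12)<0.045$, the points within $6D$ of the estimates form a $95\%$ region in any metric space. Since $P(6;3/2-\sqrt2)<0.046$, in a Hilbert space the same is true of the points from which some two estimates subtend at least $45^\circ$. For comparison, the inequality of \citet{Pinelis}, applied to the spatial signs of continuous estimators in a Hilbert space, gives a bounded region once $B>2\log(2/\alpha)$, which means eight batches at this level.

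\subsection{Optimality of the number of batches}
In a normed space, call $C$ an \emph{equivariant rule} if every $C(x_1,\ldots,x_B)$ is a bounded set and $C(x_1+h,\ldots,x_B+h)=C(x_1,\ldots,x_B)+h$ for all $h$. The three hulls above are equivariant rules. The next result, proved in Section~\ref{app:lower}, uses two distant clusters, in the spirit of \citet{Lanke}.

\begin{prop}\label{prop:lower}
Let $C$ be an equivariant rule in a nonzero normed space, and let $B\ge3$.
\begin{enumerate}[label=(\alph*)]
\item Given $\Delta_1,\ldots,\Delta_B\in[0,1/2]$, there are independent estimators such that every linear functional of $\est_j$ has median bias at most $\Delta_j$, and the miscoverage of $C$ is at least the right side of~\eqref{eq:fixed}.
\item In a Hilbert space of dimension at least two, given $\delta\in[0,1/2)$, there are i.i.d.\ estimators with Fr\'echet median bias at most $\delta$ for which the miscoverage of $C$ exceeds $P(B;\delta)$.
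\end{enumerate}
\end{prop}

By part~(a), the bound~\eqref{eq:fixed} is attained by $\Hull_T$ for all values of its parameters, and no equivariant rule improves on it. Part~(b) shows that some loss is unavoidable under the Fr\'echet condition. Together with Theorem~\ref{thm:spaces}(c), it gives an exact criterion for $B\ge3$ in Hilbert spaces of dimension at least two: an equivariant rule with coverage $1-\alpha$ under Fr\'echet median bias $\delta$ exists if and only if $P(B;\delta)<\alpha$.

\section{Applications to standard problems}\label{sec:applications}
In this section $\alpha\in(0,1/4)$ and $B=B_{\alpha,0}$, and Algorithm~\ref{alg:main} is run with $\Delta=0$.

\subsection{Mean estimation}
Let $X_1,\ldots,X_n$ be i.i.d.\ in a Hilbert space, with mean $\theta_0$ and a nonzero covariance operator $\Sigma$ of finite trace. Write $\|\Sigma\|_F$ for its Hilbert--Schmidt norm, and set
\[
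\kappa:=\sup_{u:\,\langle u,\Sigma u\rangle>0}\frac{\E|\langle u,X_1-\theta_0\rangle|^3}{\langle u,\Sigma u\rangle^{3/2}} .
\]
We use the span $T$ and the means of batches of size $m=\lfloor n/B\rfloor\ge1$. The following is proved in Section~\ref{app:mean}.

\begin{prop}\label{prop:mean}
In this setting,
\[
\PP(\theta_0\notin\CR_{\alpha,0})\le\alpha\cosh\left(\frac{B\kappa}{\sqrt m}\right)
\quad\mbox{and}\quad
\E\left[\diam(\CR_{\alpha,0})^2\right]\le\frac{8B\tr\Sigma}{m}.
\]
Moreover, every $\theta\ne\theta_0$ satisfies $\PP(\theta\in\CR_{\alpha,0})\le\binom B2(2\eta+\eta^2)$, where $\eta=\|\Sigma\|_F/(m\|\theta-\theta_0\|^2)$.
\end{prop}

For fixed $\alpha$ and bounded $\kappa$, the undercoverage is $O(1/n)$ uniformly in the dimension. When $\Sigma$ is the identity on $\R^d$, the expected squared diameter is $O(d/n)$, the order of the Wald ball. Any region containing the means of $B'$ equal batches has expected squared diameter at least $2dB'/n$. This is of order $d^2/n$ for the convex hull and $d\log d/n$ for the rectangular hull. The last bound shows that a fixed false value is excluded at distance of order $d^{1/4}/\sqrt n$, the minimax separation rate in the Gaussian model \citep{Baraud}.

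\subsection{Confidence bands for a median curve}
Let $X_1,\ldots,X_n$ be independent random elements of $C[0,1]$. Suppose that $\theta_0\in C[0,1]$, and that $\theta_0(s)$ is a median of $X_i(s)$ for every $i$ and $s$. Let $\est_j$ be the pointwise median of a batch of odd size. Then $\est_j(s)$ is median unbiased for each $s$. Theorem~\ref{thm:coverage} and Theorem~\ref{thm:spaces}(b), with $\mathcal F$ the point evaluations, give
\[
\PP\left(\min_j\est_j(s)-D\le\theta_0(s)\le\max_j\est_j(s)+D\ \mbox{ for all }s\in[0,1]\right)\ge1-\alpha ,
\]
where $D=\max_{i,j}\|\est_i-\est_j\|_\infty$. This holds for every $n\ge B$, with no assumption on moments or on the dependence across $s$. The width of the band is at most $3D\le6\max_j\|\est_j-\theta_0\|_\infty$.

\section{Confidence Regions under Symmetry}\label{sec:symmetry}
The range of a set of numbers is also the smallest ball containing them. Let $\Ball(x_1,\ldots,x_B)$ denote the smallest closed ball containing given points of a Hilbert space. By~\eqref{eq:sqrt2}, this ball becomes a confidence region after inflation by $\sqrt2$. For symmetric estimators no inflation is needed. The reason is the following geometric fact, which we have not seen stated elsewhere.

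\begin{lem}\label{lem:signs}
Let $x_1,\ldots,x_B$ be points of a Hilbert space. The set of $\varepsilon\in\{-1,1\}^B$ for which $0\notin\Ball(\varepsilon_1x_1,\ldots,\varepsilon_Bx_B)$ is either empty or a single pair $\{\varepsilon,-\varepsilon\}$.
\end{lem}

\begin{thm}\label{thm:ball}
Let $\est_1,\ldots,\est_B$ be independent estimators in a separable Hilbert space.
\begin{enumerate}[label=(\alph*)]
\item If $\est_j-\theta_0$ and $\theta_0-\est_j$ have the same law for each $j$, then
\[
\PP\left(\theta_0\notin\Ball(\est_1,\ldots,\est_B)\right)\le P(B;0)=2^{1-B}.
\]
\item Suppose instead that $B$ is fixed and that, for some numbers $r_n>0$, each $r_n(\est_j-\theta_0)$ converges in distribution to the same nonzero centered Gaussian element. Then the miscoverage of the ball converges to a limit that is at most $2^{1-B}$.
\end{enumerate}
\end{thm}

Both results are proved in Section~\ref{app:ball}. In particular, for any estimator with a centered Gaussian limit, the smallest ball containing six batch estimates has asymptotic coverage at least $31/32$, whatever the dimension, the covariance and the rate.

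\begin{rem}
Median unbiasedness in every direction is not enough for Theorem~\ref{thm:ball}(a). Let $v_1,v_2,v_3$ be unit vectors in the plane at mutual angles of $120^\circ$, and let $\est_j$ be $v_j$ or $-v_j/3$ with equal probability. Every linear functional of $\est_j$ is median unbiased for $0$. Suppose that $\est_j=v_j$ for exactly one $j$. The other two estimates are then interior to the disc with diameter $[0,v_j]$, so a smaller disc contains all three, and it cannot also contain $0$. The miscoverage is at least $3/8>P(3;0)$.
\end{rem}

\section{Conclusions and Future Directions}\label{sec:conclusions}
We have shown that the coverage guarantee of the \hulc{} does not depend on the order structure of the line. It holds for unions of pairwise spans in any space, with the same number of batches and the same second-order accuracy. The regions inherit the rate of the estimator in the chosen metric. Checking whether a point belongs to one takes $\binom B2$ pairwise comparisons.

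Our optimality statement concerns the number of batches, not the size of the region. The bounds are attained by estimators concentrated on a line, and can be conservative when the error is spread over many directions. The regions also depend on a metric fixed in advance, whereas the convex hull is affine equivariant.

A natural next step is to trim the hull, as \citet{PK} do on the line, by keeping the points that lie in the pairwise hull of every $s$ of the $B$ estimates. If $\theta_0$ is not kept, then at least $s$ estimates are each on the same side as $s-1$ or more others. Markov's inequality therefore bounds the miscoverage by $(B/s)\,\PP(\mathrm{Binom}(B-1,1/2+\Delta)\ge s-1)$. We do not know the sharp bound for $s<B$.

\begin{thebibliography}{}

\bibitem[Baraud, 2002]{Baraud}
Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. {\em Bernoulli}, 8(5):577--606.

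\bibitem[Chao and Dong, 2022]{CD}
Chao, T.-W. and Dong, Z. (2022). A simple proof of the Gan--Loh--Sudakov conjecture. {\em Electron. J. Combin.}, 29(3).

\bibitem[Chase, 2020]{Chase}
Chase, Z. (2020). The maximum number of triangles in a graph of given maximum degree. {\em Advances in Combinatorics}, 2020:10.

\bibitem[Elmore et~al., 2006]{EHX}
Elmore, R.~T., Hettmansperger, T.~P., and Xuan, F. (2006). Spherical data depth and a multivariate median. {\em DIMACS Ser. Discrete Math. Theoret. Comput. Sci.}, 72:87--101.

\bibitem[Finner, 1992]{Finner}
Finner, H. (1992). A generalization of H\"older's inequality and some probability inequalities. {\em Ann. Probab.}, 20(4):1893--1901.

\bibitem[Gan et~al., 2015]{GLS}
Gan, W., Loh, P.-S., and Sudakov, B. (2015). Maximizing the number of independent sets of a fixed size. {\em Combin. Probab. Comput.}, 24(3):521--527.

\bibitem[Goodman, 1959]{Goodman}
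Goodman, A.~W. (1959). On sets of acquaintances and strangers at any party. {\em Amer. Math. Monthly}, 66:778--783.

\bibitem[Hayakawa et~al., 2023]{HLO}
Hayakawa, S., Lyons, T., and Oberhauser, H. (2023). Estimating the probability that a given vector is in the convex hull of a random sample. {\em Probab. Theory Related Fields}, 185:705--746.

\bibitem[Hsu and Sabato, 2016]{HS}
Hsu, D. and Sabato, S. (2016). Loss minimization and parameter estimation with heavy tails. {\em J. Mach. Learn. Res.}, 17(18):1--40.

\bibitem[Jain and Kuchibhotla, 2023]{JK}
Jain, A. and Kuchibhotla, A.~K. (2023). Rectangular hull confidence regions for multivariate parameters. {\em arXiv:2311.16598}.

\bibitem[Kim and Ramdas, 2024]{KR}
Kim, I. and Ramdas, A. (2024). Dimension-agnostic inference using cross U-statistics. {\em Bernoulli}, 30(1):683--711.

\bibitem[Kuchibhotla et~al., 2024]{KBW}
Kuchibhotla, A.~K., Balakrishnan, S., and Wasserman, L. (2024). The HulC: confidence regions from convex hulls. {\em J. R. Stat. Soc. Ser. B}, 86(3):586--622. Results are numbered as in arXiv:2105.14577.

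\bibitem[Lanke, 1974]{Lanke}
Lanke, J. (1974). Interval estimation of a median. {\em Scand. J. Statist.}, 1(1):28--32.

\bibitem[Liu and Modarres, 2011]{LM}
Liu, Z. and Modarres, R. (2011). Lens data depth and median. {\em J. Nonparametr. Stat.}, 23(4):1063--1074.

\bibitem[Minsker, 2015]{Minsker}
Minsker, S. (2015). Geometric median and robust estimation in Banach spaces. {\em Bernoulli}, 21(4):2308--2335.

\bibitem[Paul and Kuchibhotla, 2024]{PK}
Paul, M. and Kuchibhotla, A.~K. (2024). Inference for median and a generalization of HulC. {\em arXiv:2403.06357}.

\bibitem[Pinelis, 1994]{Pinelis}
Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. {\em Ann. Probab.}, 22(4):1679--1706.

\bibitem[Shevtsova, 2011]{Shevtsova}
Shevtsova, I. (2011). On the absolute constants in the Berry--Esseen type inequalities for identically distributed summands. {\em arXiv:1111.6554}.

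\bibitem[Takatsu and Kuchibhotla, 2025]{TK}
Takatsu, K. and Kuchibhotla, A.~K. (2025). Bridging root-$n$ and non-standard asymptotics: adaptive inference in M-estimation. {\em arXiv:2501.07772}.

\bibitem[Wendel, 1962]{Wendel}
Wendel, J.~G. (1962). A problem in geometric probability. {\em Math. Scand.}, 11:109--111.

\end{thebibliography}

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{E.\arabic{equation}}
\begin{center}
\Large\bf Supplement to ``The Pairwise HulC''
\end{center}

\section{Proof of Lemma~\ref{lem:fixed}}\label{app:fixed}
The lemma follows from the next proposition. Take $\mu_j$ to be the law of $\est_j$, and set $W_{ij}(x,y)=\mathbf 1\{\theta_0\notin I(x,y)\}$, $q_j=1/2+\Delta_j$ and $r_j=1/2-\Delta_j$.

\begin{prop}\label{prop:clique}
Let $B\ge3$. For $1\le j\le B$, let $(V_j,\mu_j)$ be a measure space of total mass $q_j+r_j$, where $0\le r_j\le q_j<\infty$ and $q_j>0$. For $i\ne j$, let $W_{ij}:V_i\times V_j\to[0,1]$ be measurable, with $W_{ji}(y,x)=W_{ij}(x,y)$. Suppose that, for all $i\neq j$,
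\begin{equation}\label{eq:degree}
g_{ij}(x):=\int W_{ij}(x,y)\,d\mu_j(y)\le q_j\quad\mbox{for $\mu_i$-almost every }x .
\end{equation}
Then
\[
N:=\int\prod_{i<j}W_{ij}(x_i,x_j)\,d\mu_1(x_1)\cdots d\mu_B(x_B)\le\prod_{j=1}^Bq_j+\prod_{j=1}^Br_j .
\]
\end{prop}

The statement is unchanged if $\mu_j$, $q_j$ and $r_j$ are multiplied by a common positive constant. We use induction on $B$, with a different normalization in each of the two parts.

\paragraph{The case $B=3$.}
Normalize each $\mu_j$ to be a probability measure, and write $q_j=1/2+\Delta_j$ with $0\le\Delta_j\le1/2$. Throughout, $\{i,j,k\}=\{1,2,3\}$.

We first enlarge the kernels. For each $i<j$, consider the functions $W$ with $W_{ij}\le W\le1$ that satisfy~\eqref{eq:degree} in both directions. They form a nonempty, closed, bounded and convex subset of $L^2(\mu_i\otimes\mu_j)$. This set is weakly compact, so one of its members has maximal integral. Replacing $W_{ij}$ by that member does not decrease $N$. After the replacement,
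\begin{equation}\label{eq:saturated}
W_{ij}=1\quad\mbox{almost everywhere on }\{g_{ij}<q_j\}\times\{g_{ji}<q_i\}.
\end{equation}
Indeed, for $0<\eta<1$, adding $\eta(1-W_{ij})$ on $\{g_{ij}\le q_j-\eta\}\times\{g_{ji}\le q_i-\eta\}$ preserves all the constraints. By maximality the addition vanishes almost everywhere, and we let $\eta\downarrow0$.

Let $\overline N$ be the integral of $(1-W_{12})(1-W_{13})(1-W_{23})$. For real $a,b,c$,
\[
\left(\tfrac12+a\right)\left(\tfrac12+b\right)\left(\tfrac12+c\right)+\left(\tfrac12-a\right)\left(\tfrac12-b\right)\left(\tfrac12-c\right)=\tfrac14+ab+ac+bc .
\]
Apply this once to the three functions $W_{ij}-1/2$ and integrate, and once to $\Delta_1,\Delta_2,\Delta_3$. Subtracting gives
\[
N+\overline N-q_1q_2q_3-r_1r_2r_3=\sum_{i=1}^3\int h_i\,d\mu_i,
\qquad h_i:=\left(g_{ij}-\tfrac12\right)\left(g_{ik}-\tfrac12\right)-\Delta_j\Delta_k .
\]
With $L_i:=\{h_i>0\}$, it therefore suffices to prove that
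\begin{equation}\label{eq:goal}
\overline N\ge\sum_{i=1}^3\int_{L_i}h_i\,d\mu_i .
\end{equation}

On $L_i$, the factors $g_{ij}-1/2$ and $g_{ik}-1/2$ are nonzero and have the same sign. They are almost everywhere at most $\Delta_j$ and $\Delta_k$, so both are negative almost everywhere on $L_i$. By~\eqref{eq:saturated}, $W_{ij}=1$ almost everywhere on $L_i\times L_j$. The integrand of $\overline N$ thus vanishes almost everywhere on the set where two of the events $\{x_i\in L_i\}$ occur. It follows that
\begin{equation}\label{eq:disjoint}
\overline N\ge\sum_{i=1}^3\int_{L_i}\overline N_i(x)\,d\mu_i(x),
\end{equation}
where
\[
\overline N_i(x):=\iint(1-W_{ij}(x,y))(1-W_{ik}(x,z))(1-W_{jk}(y,z))\,d\mu_j(y)\,d\mu_k(z).
\]

Fix $x\in L_i$ at which $u:=1/2-g_{ij}(x)$ and $v:=1/2-g_{ik}(x)$ are positive. Name $j$ and $k$ so that $u-\Delta_j\ge v-\Delta_k$. Since $uv>\Delta_j\Delta_k$, we have $u-\Delta_j>0$. The inequality $(1-a)(1-b)\ge1-a-b$ for $a,b\ge0$, together with~\eqref{eq:degree}, gives for almost every $z$
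\[
\int(1-W_{ij}(x,y))(1-W_{jk}(y,z))\,d\mu_j(y)\ge1-g_{ij}(x)-q_j=u-\Delta_j .
\]
Hence $\overline N_i(x)\ge(1/2+v)(u-\Delta_j)$, and
\[
\overline N_i(x)-h_i(x)\ge\tfrac12(u-\Delta_j)-\Delta_j(v-\Delta_k)\ge\left(\tfrac12-\Delta_j\right)(u-\Delta_j)\ge0 .
\]
With~\eqref{eq:disjoint}, this proves~\eqref{eq:goal}.

\paragraph{The induction step.}
Let $B\ge4$, and assume the result for $B-1$ spaces. Normalize so that $q_j=1$ for all $j$. Then $\mu_j(V_j)=1+r_j$ with $r_j\in[0,1]$. Put
\[
s:=B-1,\qquad\rho:=\prod_{l=1}^sr_l,\qquad\sigma:=\sum_{l=1}^sr_l .
\]
We must show that $N\le1+r_B\rho$. Keeping only the factors that involve $x_j$ gives $N\le1+r_j$ for every $j$. This settles the cases $\rho=0$ and $\rho=1$, so assume $0<\rho<1$.

For $x\in V_B$, let $\nu_j^x$ be the measure $W_{Bj}(x,y)\,d\mu_j(y)$ on $V_j$, for $1\le j\le s$. After discarding a null set of $x$, each of these has mass at most $1$. Let $F:=\prod_{i<j\le s}W_{ij}$, and let $F_l$ be the same product without the factors that involve the index $l$. Define
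\[
k(x):=\int F\prod_{j\le s}d\nu_j^x,\qquad a_l(x):=\int F_l\prod_{j\le s,\,j\ne l}d\nu_j^x .
\]
Then $N=\int k\,d\mu_B$, and
\begin{equation}\label{eq:local}
k\le a_l\le1\quad(1\le l\le s),\qquad k^{s-1}\le\prod_{l=1}^sa_l .
\end{equation}
The first inequalities follow from $F\le F_l\le1$. The last follows from the Loomis--Whitney form of H\"older's inequality \citep{Finner}: for finite measures $\nu_1,\ldots,\nu_s$ and nonnegative functions $F_l$ that do not depend on the $l$-th coordinate,
\[
\int\prod_{l=1}^sF_l^{1/(s-1)}\prod_jd\nu_j\le\prod_{l=1}^s\Big(\int F_l\prod_{j\ne l}d\nu_j\Big)^{1/(s-1)} .
\]
In our case the integrand on the left is $F^{(s-2)/(s-1)}\ge F$.

We claim that, on the set $A:=\{k\ge\rho\}$,
\begin{equation}\label{eq:linear}
\sum_{l=1}^sr_l\left\{(1-\rho)a_l-(k-\rho)\right\}\ge s\rho(1-k).
\end{equation}
If $k=1$, both sides vanish. Otherwise, \eqref{eq:local} lets us write $a_l=k^{\gamma_l}$ with $\gamma_l\in[0,1]$ and $\sum_l\gamma_l\le s-1$. H\"older's inequality for sums of two nonnegative terms gives
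\[
(1-\rho)k^{\gamma_l}=\left\{(k-\rho)+\rho(1-k)\right\}^{\gamma_l}\left\{(k-\rho)+(1-k)\right\}^{1-\gamma_l}\ge(k-\rho)+(1-k)\rho^{\gamma_l}.
\]
The left side of~\eqref{eq:linear} is therefore at least $(1-k)\sum_lr_l\rho^{\gamma_l}$. By the arithmetic--geometric mean inequality,
\[
\sum_{l=1}^sr_l\rho^{\gamma_l}\ge s\rho^{(1+\sum_l\gamma_l)/s}\ge s\rho ,
\]
which proves the claim.

If $\mu_B(A)\le1$, then $N\le\mu_B(A)+\rho(1+r_B-\mu_B(A))\le1+r_B\rho$, as required. Otherwise write $\mu_B(A)=1+r$, with $0<r\le r_B$. Apply the induction hypothesis to the $B-1$ spaces $A$ and $V_j$, $j\le s$, $j\ne l$. Restricting $\mu_B$ to $A$ preserves~\eqref{eq:degree}, so
\[
\int_Aa_l\,d\mu_B\le1+r\rho/r_l .
\]
Let $N_A:=\int_Ak\,d\mu_B$. Integrating~\eqref{eq:linear} over $A$ now gives
\[
(1-\rho)(\sigma+sr\rho)-\sigma\left\{N_A-\rho(1+r)\right\}\ge s\rho(1+r-N_A),
\]
which rearranges to $(\sigma-s\rho)N_A\le(\sigma-s\rho)(1+r\rho)$. Since $\sigma\ge s\rho^{1/s}>s\rho$, we get $N_A\le1+r\rho$. The complement of $A$ has mass $r_B-r$, and $k<\rho$ there. Hence
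\[
N\le1+r\rho+(r_B-r)\rho=1+r_B\rho .
\]
This completes the proofs of Proposition~\ref{prop:clique} and Lemma~\ref{lem:fixed}.

\section{Proofs of Theorems~\ref{thm:coverage} and~\ref{thm:second}}\label{app:coverage}
Given $B^*$ and the batches, the estimators are independent, and $B^*\ge3$. Lemma~\ref{lem:fixed} and~\eqref{eq:Bstar} bound the miscoverage by $\E[P(B^*;\Delta)]=\alpha$. This proves Theorem~\ref{thm:coverage}.

For Theorem~\ref{thm:second} we may assume $\widetilde\Delta\le1/2$. The same argument bounds the miscoverage by $\E[P(B^*;\widetilde\Delta)]$, where now $\E[P(B^*;0)]=\alpha$. For $b\le B_{\alpha,0}$,
\[
\frac{P(b;\widetilde\Delta)}{P(b;0)}=\sum_{l\ge0}\binom b{2l}(2\widetilde\Delta)^{2l}\le\sum_{l\ge0}\frac{(2b\widetilde\Delta)^{2l}}{(2l)!}\le\cosh(2B_{\alpha,0}\widetilde\Delta),
\]
and the result follows.

\section{Proof of Theorem~\ref{thm:spaces}}\label{app:spaces}
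For each of the spans, $\theta_0\in I(\theta_0,y)$ for all $y$. We may therefore fix $x\ne\theta_0$ in~\eqref{eq:definitions}.

(a) The event $\theta_0\in T(x,\est)$ is the event $\langle u,\est\rangle\le\langle u,\theta_0\rangle$, with $u=x-\theta_0$. As $x$ varies, $u$ ranges over all nonzero vectors.

(b) Let $\Delta$ be the supremum on the right. Given $\eta>0$, choose $f\in\mathcal F$ with $|f(x)-f(\theta_0)|\ge\dist(x,\theta_0)-\eta$. With probability at least $1/2-\Delta$, the number $f(\theta_0)$ lies between $f(x)$ and $f(\est)$, and then $\dist(x,\est)\ge\dist(x,\theta_0)-\eta$. Letting $\eta\downarrow0$ gives $\PP(\dist(x,\est)\ge\dist(x,\theta_0))\ge1/2-\Delta$. On this event $\theta_0\in J_1(x,\est)$.

(c) Put $a=\dist(\est,\theta_0)$, $b=\dist(\est,x)$ and $Z=(a-b)/\dist(x,\theta_0)$. Then $Z\ge-1$, and $\E Z\le2\delta$ by~\eqref{eq:frechet}. If $\theta_0\notin J_t(x,\est)$, then $a>tb\ge b$. Since $\dist(x,\theta_0)\le a+b$, this implies
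\[
1+Z\ge\frac{2a}{a+b}\ge\frac{2t}{t+1}.
\]
Markov's inequality gives $\PP(\theta_0\notin J_t(x,\est))\le(1/2+\delta)(1+1/t)$.

(d) Let $u=(x-\theta_0)/\|x-\theta_0\|$, and set
\[
Z:=\lim_{\eta\downarrow0}\frac{\|\est-\theta_0\|-\|\est-\theta_0-\eta u\|}{\eta}.
\]
This equals $\langle u,\est-\theta_0\rangle/\|\est-\theta_0\|$ if $\est\ne\theta_0$, and $-1$ otherwise. Bounded convergence and~\eqref{eq:frechet} give $\E Z\le2\delta$. The event $\theta_0\notin K_\varphi(x,\est)$ is the event $Z>\cos\varphi$. By Markov's inequality for $1+Z$, its probability is at most $(1+2\delta)/(1+\cos\varphi)$.

We also verify~\eqref{eq:sqrt2}. If $\theta\in T(x,y)$ and $w=(x+y)/2$, then
\[
\|\theta-c\|^2\le\left(\|w-c\|+\tfrac12\|x-y\|\right)^2\le2\|w-c\|^2+\tfrac12\|x-y\|^2=\|x-c\|^2+\|y-c\|^2 .
\]

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}
Take $\theta_0=0$ and a unit vector $e$.

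(a) Choose $M$ so that $C(0,\ldots,0)$ lies in the open ball of radius $M$ about $0$. Let $\est_j$ be $Me$ with probability $1/2+\Delta_j$, and $-Me$ otherwise. Every linear functional of $\est_j$ has median bias at most $\Delta_j$. If all the estimates coincide, the region is $\pm Me+C(0,\ldots,0)$, which misses $0$. The probability that they coincide is the right side of~\eqref{eq:fixed}.

(b) Let $e'$ be a unit vector orthogonal to $e$, and put
\[
p:=\frac{1+2\delta}{1+M/\sqrt{M^2+1}}>\frac12+\delta .
\]
Take $M$ so large that $p<1$, and that $C(0,\ldots,0)$ and the $2^B$ sets $C(\pm e',\ldots,\pm e')$ lie in the open ball of radius $M$. Let each estimator equal $Me+e'$ and $Me-e'$ with probability $p/2$ each, and $-Me$ with probability $1-p$. Then $\E[\est_j/\|\est_j\|]=2\delta e$. Since $\|y\|-\|y-x\|\le\langle y/\|y\|,x\rangle$ for $y\ne0$, condition~\eqref{eq:frechet} holds. The region misses $0$ whenever all the estimates have the same component along $e$. This has probability $p^B+(1-p)^B>P(B;\delta)$.

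\section{Proof of Proposition~\ref{prop:mean}}\label{app:mean}
The Berry--Esseen inequality for i.i.d.\ real summands holds with constant $1/2$ \citep{Shevtsova}. Thus $\langle u,\est_j\rangle$ has median bias at most $\kappa/(2\sqrt m)$ if $\langle u,\Sigma u\rangle>0$. Otherwise it equals $\langle u,\theta_0\rangle$ almost surely. Theorem~\ref{thm:spaces}(a) and Theorem~\ref{thm:second} give the first bound.

Put $\xi_j=\est_j-\theta_0$. By~\eqref{eq:sqrt2} with $c=\theta_0$, the squared diameter is at most $8\sum_j\|\xi_j\|^2$. Each term has mean $\tr\Sigma/m$, which gives the second bound.

Finally, let $h=\theta_0-\theta$. For $i\ne j$, the variable $\langle h+\xi_i,h+\xi_j\rangle$ has mean $\|h\|^2$ and variance
\[
\frac{2\langle h,\Sigma h\rangle}m+\frac{\|\Sigma\|_F^2}{m^2}\le(2\eta+\eta^2)\|h\|^4 .
\]
The point $\theta$ is in the region only if one of these variables is nonpositive. Chebyshev's inequality and a union bound finish the proof.

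\section{Proofs of Lemma~\ref{lem:signs} and Theorem~\ref{thm:ball}}\label{app:ball}
The function $y\mapsto\max_j\|x_j-y\|^2$ is the sum of $\|y\|^2$ and a continuous convex function. It therefore has a unique minimizer $c$, and its minimum $R^2$ satisfies
\begin{equation}\label{eq:strong}
\max_j\|x_j-y\|^2\ge R^2+\|y-c\|^2\quad\mbox{for all }y .
\end{equation}
These are the center and radius of $\Ball(x_1,\ldots,x_B)$. If each point moves by at most $\eta$, then so does the radius, and by~\eqref{eq:strong} the new center $c'$ satisfies $R^2+\|c'-c\|^2\le(R+2\eta)^2$. Hence $c$ and $R$ are continuous functions of the points.

\paragraph{Proof of Lemma~\ref{lem:signs}.}
We first describe a configuration $x_1,\ldots,x_B$ whose ball misses $0$. Put $p:=\|c\|^2-R^2>0$. Expanding $\|x_j-c\|^2\le R^2$ gives
\begin{equation}\label{eq:power}
2\langle x_j,c\rangle\ge\|x_j\|^2+p\quad\mbox{for all }j .
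\end{equation}
In particular, every $x_j$ is nonzero, and the closed convex set $\{z:\langle x_j,z\rangle\ge\|x_j\|^2\mbox{ for all }j\}$ contains $2c$ but not $0$. Let $z$ be its element of least norm. There are finitely many constraints and they are linear, so the Karush--Kuhn--Tucker conditions give
\[
z=\sum_j\lambda_jx_j,\qquad\lambda_j\ge0,\qquad\langle x_j,z\rangle=\|x_j\|^2\ \mbox{ whenever }\lambda_j>0 .
\]
Thus $\|z\|^2=\sum_j\lambda_j\|x_j\|^2$. The constraints say that all the points lie in the ball with diameter $[0,z]$, so $R\le\|z\|/2$. Multiplying~\eqref{eq:power} by $\lambda_j$ and summing, we obtain
\[
p\sum_j\lambda_j\le2\langle z,c\rangle-\|z\|^2=2p-2\left(\tfrac14\|z\|^2-R^2\right)-2\left\|c-\tfrac12z\right\|^2 .
\]
The two subtracted terms are nonnegative. They cannot both vanish, because that would give $p=0$. Therefore
\begin{equation}\label{eq:lambda}
\sum_j\lambda_j<2 .
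\end{equation}

The set of sign vectors in the lemma is closed under negation. Suppose that it contains two vectors that are neither equal nor opposite. Each has a least-norm point as above. Absorbing signs into the $x_j$, we may assume that they are $(1,\ldots,1)$ and a nonconstant $\varepsilon$, and that their least-norm points $z$ and $z'$ satisfy $\|z'\|\le\|z\|$. Put $w=z'\|z\|/\|z'\|$. Then $\|w\|=\|z\|$, and $\varepsilon_j\langle x_j,w\rangle\ge\|x_j\|^2$ for all $j$. Since $\varepsilon$ is nonconstant and all $\langle x_j,z\rangle$ are positive, $w\ne\pm z$. The vectors
\[
a:=(z+w)/2,\qquad b:=(z-w)/2
\]
are therefore nonzero and orthogonal, and $a+b=z$.

Fix $j$ with $\lambda_j>0$, and put $s_j=\langle x_j,a\rangle/\|a\|^2$ and $t_j=\langle x_j,b\rangle/\|b\|^2$. We have $\varepsilon_j\langle x_j,w\rangle\ge\langle x_j,z\rangle$. This gives $t_j\le0$ if $\varepsilon_j=1$, and $s_j\le0$ if $\varepsilon_j=-1$. Bessel's inequality and the identity $\|x_j\|^2=\langle x_j,a+b\rangle$ give
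\[
s_j(s_j-1)\|a\|^2+t_j(t_j-1)\|b\|^2\le0 .
\]
As one of $s_j,t_j$ is nonpositive, the other must lie in $[0,1]$. Hence $s_j+t_j\le1$, and
\[
2=\frac{\langle z,a\rangle}{\|a\|^2}+\frac{\langle z,b\rangle}{\|b\|^2}=\sum_{j:\,\lambda_j>0}\lambda_j(s_j+t_j)\le\sum_j\lambda_j .
\]
This contradicts~\eqref{eq:lambda}.

\paragraph{Proof of Theorem~\ref{thm:ball}.}
(a) The joint law of the errors $\est_j-\theta_0$ is unchanged when they are multiplied by independent uniform signs. Given the errors, Lemma~\ref{lem:signs} shows that at most two of the $2^B$ sign vectors produce a ball that misses $0$.

(b) By independence, the scaled errors converge jointly to i.i.d.\ Gaussian elements $G_1,\ldots,G_B$. The ball commutes with translations and dilations, and $c$ and $R$ are continuous. By part~(a), it thus suffices to show that $\Ball(G_1,\ldots,G_B)$ has $\|c\|\ne R$ almost surely.

The average $\overline G$ is independent of the residuals $G_j-\overline G$. Given the residuals, the event $\|c\|=R$ says that $\overline G$ lies on a fixed sphere. We can write $\overline G=Ze+G'$, where $e$ is a unit eigenvector of the covariance with positive eigenvalue and $Z$ is a nondegenerate normal variable independent of $G'$. A line meets a sphere in at most two points, so the event has probability zero.

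\end{document}
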